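\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\fP}{\mathbb P}
\newcommand{\X}{\mathbb X}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\by}{\mathbf y}
\newcommand{\bY}{\mathbf Y}
\newcommand{\cI}{\mathcal I}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{Coherence of ultra-high-dimensional Gaussian matrices:\\
the memory cost of reading by columns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the memory needed to compute the $\tau$-coherence of an $n\times p$ Gaussian matrix, when $\log n\ll\log p\ll n^{1/3}$ and $\tau=o(p)$. The columns are read in order, $\ell$ times, and $s$ bits are kept from one column to the next. For the identity covariance, computing the coherence on the scale of its Gumbel fluctuations requires $\ell s\ge(\frac14-o(1))np$, and every statistic computed with $\ell s=o(np)$ is asymptotically independent of the coherence. When $n\log n\ll s\ll np$ the constant $\frac14$ is attained, also for banded covariances with a weak transition band, by holding packets of columns at half a bit per entry. Under the same conditions we find the exact optimal power for detecting one correlated pair. The lower bounds hold for any number of passes and any way of encoding the data.
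\end{abstract}

\section{Introduction}

Extreme entries of sample correlation matrices are a standard tool for testing covariance structure when there are many more variables than observations. Much is known about their limit laws. This paper is about the cost of evaluating them.

Let $\X$ be an $n\times p$ matrix whose rows are independent Gaussian vectors with covariance $\Sigma=(r_{kj})$, and let $X^1,\dots,X^p\in\R^n$ be its columns. We take zero means and unit variances. For a nonconstant $x\in\R^n$, let $e(x)$ be the unit vector obtained by centring and normalizing $x$. Pearson's coefficient is
\[
\rho(x,y)=\langle e(x),e(y)\rangle,\qquad \rho_{kj}=\rho(X^k,X^j).
\]

\begin{defn}
For an integer $\tau\ge1$, the $\tau$-coherence of $\X$ is $L_{n,\tau}=\max_{|k-j|\ge\tau}|\rho_{kj}|$.
\end{defn}

The basic limit theorem is
\begin{equation}\label{gumbel}
\fP\big(nL_{n,\tau}^2-4\log p+\log\log p\le y\big)\longrightarrow F(y)=\exp\Big(-\frac{e^{-y/2}}{\sqrt{8\pi}}\Big).
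\end{equation}
Jiang \cite{J} proved it for independent entries and $p$ proportional to $n$. Cai and Jiang \cite{CJ} reached $\log p=o(n^{1/3})$ and banded covariances, and Shao and Zhou \cite{SZ} treated dependent non-Gaussian entries. Boucher, Chauveau and Zani \cite{BCZ} added a transition band of weak correlations. For autoregressive and Toeplitz covariances, see Jiang and Pham \cite{JP}.

The simulations of \cite{BCZ}, where $p\approx\exp(n^{1/3.5})$, meet a practical obstacle: the matrices become too large for the memory. The authors therefore cut $\X$ into packets of columns and compare the packets two at a time, so that each column is read many times. The result is a single number, determined by only two columns, and one may hope that a well-chosen summary of the data would avoid most of this work. To decide this we use the following model.

\begin{defn}
An $(\ell,s)$-algorithm reads the sequence $X^1,\dots,X^p$ in this order, $\ell$ times. It has a state in $\{0,1\}^s$. At each step, the new state is a measurable function of the time, the old state and the current column. The output is a function of the last state. All these functions may depend on a random seed independent of $\X$.
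\end{defn}

Only the information carried from one column to the next is charged. The current column is known exactly, and the computation within a step is unrestricted.

We show that the packet method is optimal in this model, up to the precision with which a packet is stored, and we find that precision. When $\log n\ll\log p\ll n^{1/3}$, $\tau=o(p)$ and $n\log n\ll s\ll np$, the threshold for computing $L_{n,\tau}$ under $\Sigma=I_p$ is
\[
\ell s\sim np/4 .
\]
Far below it, an algorithm learns asymptotically nothing about the Gumbel variable in \eqref{gumbel}.

Earlier memory lower bounds for correlation detection concern a stream of \emph{rows}. Dagan and Shamir \cite{DS} proved that finding a correlation $r$ requires $n\ell s\gtrsim p^2/r^2$ up to logarithms, for $r$ below roughly $p^{-3}$ in the Gaussian case. Garg, Hastings, Pabbaraju and Sharan \cite{GHPS} treat sparse principal components and other planted structures. For data split by \emph{columns}, the closest results concern two parties holding one column each. These are the gap-Hamming bound of Chakrabarti and Regev \cite{CR} and the interactive data processing inequality of Hadar, Liu, Polyanskiy and Shayevitz \cite{HLPS}; see also \cite{ST}. They give a cost of order $r^{-2}$, which is $n/\log p$ at the level of the coherence. Our cost per column is larger by a factor of order $\log p$, because the partner of a column is unknown. Such a factor appears in worst-case bounds for near-neighbour search \cite{AIP} and for sketches of all inner products \cite{AK}. We obtain it for a Gaussian matrix, a one-bit answer and any number of passes, with its constant.

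Several ideas in the proof are borrowed. Compressing one vector to test its independence from another goes back to Ahlswede and Csisz\'ar \cite{AC}. Lemma~\ref{variance} is related to the correlation inequality of \cite{CR}, and its proof uses the Hubbard--Stratonovich transformation. Revealing a random number of variables to decorrelate the others is the pinning method of \cite{M,RT}. Adding up the information held in the successive states of an algorithm is standard, see \cite{BGL}. The main new step, Lemma~\ref{domination}, makes pinning effective on events of probability about $p^{-2}$, although it only gives independence up to an error $n/p$.

Section~\ref{results} states the results and Section~\ref{numerical} describes the algorithm. Section~\ref{proofs} proves the theorems from lemmas which are established in Section~\ref{tech}. All limits are taken as $n\to\infty$, the parameters $p,\tau,K,\ell,s$ depend on $n$, and
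\[
t_n=\sqrt{\log p/n}.
\]

\section{Main results}\label{results}

We use the following hypotheses.
\begin{description}
\item[Hyp 1:] $\log p=o(n^{1/3})$.
\item[Hyp 2:] $\log n=o(\log p)$.
\item[Hyp 3:] $\tau=o(p)$.
\item[Hyp 4:] For some $K\le p^{1/4}$ we have $|r_{kj}|\le\frac35t_n$ if $\tau\le|k-j|\le\tau+K$, and $r_{kj}=0$ if $|k-j|>\tau+K$. Moreover $L_{n,\tau}/t_n\to2$ in probability.
\end{description}
Hyp 4 is only used for the algorithm. It holds for $\Sigma=I_p$ under Hyp 1--3, and in the models for which \eqref{gumbel} is stated in \cite{CJ,BCZ}.

\begin{defn}
A sequence of algorithms computes the coherence if its outputs $\hat L\ge0$ satisfy $n(\hat L^2-L_{n,\tau}^2)\to0$ in probability.
\end{defn}

\begin{thm}\label{main}
Assume Hyp 1--3.
\begin{enumerate}
\item[(i)] If a sequence of $(\ell,s)$-algorithms computes the coherence for $\Sigma=I_p$, then
\[
\liminf\frac{4\ell s}{np}\ge1 .
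\]
\item[(ii)] If $s/(n\log n)\to\infty$ and
\[
\liminf\frac{(4\ell-6)s}{np}>1,
\]
then there is a sequence of deterministic $(\ell,s)$-algorithms, not depending on $\Sigma$, which computes the coherence whenever Hyp 4 holds.
\item[(iii)] Let $\Sigma=I_p$ and $\ell s=o(np)$. For every $y\in\R$, uniformly over all events $E$ determined by the output of an $(\ell,s)$-algorithm,
\[
\fP\big(E,\ nL_{n,\tau}^2-4\log p+\log\log p\le y\big)=\fP(E)F(y)+o(1).
\]
\end{enumerate}
\end{thm}

Parts (i) and (ii) match as soon as $\ell\to\infty$. We do not determine the constant for a bounded number of passes. Since $I_p$ is banded for every $\tau$, part (i) applies to any procedure that is valid on the whole banded model.

The coherence is computed in order to test bandedness, and one could try to use a cheaper statistic instead. The next theorem covers all such tests. Fix $\gamma>2$. Let $\fP_0$ be the law of $\X$ for $\Sigma=I_p$. Let $\fP_{kj}$ be its law when $r_{kj}=r_{jk}=\gamma t_n$ and all other correlations vanish. Define
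\[
\mathcal P_n(\ell,s)=\sup\ \min_{|k-j|\ge\tau}\big[\fP_{kj}(\text{reject})-\fP_0(\text{reject})\big],
\qquad
R(\gamma)=-\frac12\log_2\Big(1-\frac2{\gamma^2}\Big),
\]
where the supremum is over all tests computed by $(\ell,s)$-algorithms. The same formula gives $R(2)=\frac12$.

\begin{thm}\label{power}
Assume $\log p=o(n)$, Hyp 2 and Hyp 3, and suppose that
\[
\frac{2\ell s}{np\,R(\gamma)}\longrightarrow c\in[0,\infty).
\]
Then $\limsup\mathcal P_n(\ell,s)\le\min(1,c)$. If moreover $\ell\to\infty$ and $s/(n\log n)\to\infty$, then
\[
\mathcal P_n(\ell,s)\longrightarrow\min(1,c).
\]
\end{thm}

\begin{rem}\label{poly}
Hyp 2 can be weakened to $\eta:=\limsup\log n/\log p<1$ at the price of a constant. The proofs below then give the impossibility results with $R(\gamma/\sqrt{1-\eta})$ in place of $R(\gamma)$. In particular, (i) becomes $\liminf 2\ell s/(np)\ge R(2/\sqrt{1-\eta})$. Parts (ii) and (iii) are unchanged.
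\end{rem}

\section{Numerical aspects}\label{numerical}

We describe the algorithm which attains these bounds. It follows the packet method of \cite{BCZ}, with two changes: the packet in memory is coarsely quantized, and the packets meet in a round-robin order.

The value $R(\gamma)$ can be guessed as follows. A code with $R$ bits per entry retains a fraction $\kappa=1-2^{-2R}$ of the variance of a column. It turns a correlation $\gamma t_n$ into $\sqrt\kappa\,\gamma t_n$, a level reached by about $p^{2-\kappa\gamma^2/2}$ independent pairs. If $\kappa\gamma^2>2$, these pairs involve a negligible fraction of the columns, which can then be examined accurately. The precise statement is the following.

\begin{lem}\label{screen}
Assume $p\to\infty$ and $\log p=o(n)$. Fix $\gamma\ge2$ and $R'>R(\gamma)$. There are constants $\theta,\eps>0$ and maps $Q$ from unit vectors to unit vectors, taking at most $2^{R'n}$ values, with the following properties. Call an ordered pair $(k,j)$ with $|k-j|\ge\tau$ flagged if
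\[
|\langle Q(e(X^k)),e(X^j)\rangle|\ge\theta t_n .
\]
\begin{enumerate}
\item[(a)] Under Hyp 4, or under any $\fP_{kj}$, at most $p^{1-\eps}$ pairs are flagged, with probability tending to one.
\item[(b)] Let $(k,j)$, with $|k-j|\ge\tau$, be a function of the sample correlation matrix such that $|\rho_{kj}|/t_n\to\gamma$ in probability. Then $(k,j)$ and $(j,k)$ are both flagged, with probability tending to one.
\end{enumerate}
\end{lem}

Fix a small $\delta>0$ and an odd integer $q\le p$. Cut the columns into $q$ consecutive packets whose sizes differ by at most one, numbered modulo $q$.

\medskip\noindent\emph{Screening.} A phase starts at some packet $a$. It stores the codes $Q(e(X^k))$ of this packet as they arrive, and keeps them while the next $(q-1)/2$ packets are read. Each column read during the phase is compared with the codes stored so far. The next phase starts at packet $a+(q+1)/2$. As $(q+1)/2$ is prime to $q$, the first $q$ phases start once at each packet. They compare every pair of columns exactly once, and take $(q+1)/2$ passes.

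\medskip\noindent\emph{Checking.} If a comparison flags a pair, the current column $e(X^j)$ is rounded entrywise to precision $n^{-3}$ and put, with its index, in a buffer of $\delta s$ bits. Each such column takes $O(n\log n)$ bits. When the buffer is full, screening pauses for one complete cycle. During that cycle each buffered column is correlated with all columns at distance at least $\tau$ from it, and the largest absolute value $\hat L$ found so far is updated. The buffer is then emptied. One last cycle of this kind ends the computation.

\medskip
If $s/(n\log n)\to\infty$, the memory used is at most
\begin{equation}\label{memory}
(1+o(1))\,R'np/q+\delta s+o(s).
\end{equation}
On the event of Lemma~\ref{screen}(a), and for $n\le p$, the number of pauses is
\begin{equation}\label{pauses}
O\big(p^{1-\eps}n\log n/s\big)=o(np/s).
\end{equation}
We always have $\hat L\le L_{n,\tau}+n^{-2}$. We have $\hat L\ge|\rho_{kj}|-n^{-2}$ for every pair that has been compared and flagged.

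\begin{rem}
The optimal $Q$ is a random code and is not practical. For $\gamma=2$, the proof of Lemma~\ref{screen} only needs $\langle Q(e),e\rangle^2$ to exceed a constant larger than $\frac12$ for most $e$. The normalized vector of signs gives $2/\pi$. Keeping only the signs of the packet is therefore within a factor two of the optimal algorithm. These statements are asymptotic; we make no claim about their accuracy at a given sample size.
\end{rem}

\section{Proof of the main results}\label{proofs}

\subsection{Notations}

In Sections 4.1--4.4 we take $\Sigma=I_p$ and assume $\log p=o(n)$, Hyp 3 and $\eta<1$, with $\eta$ as in Remark~\ref{poly}. We write $G$ for the standard Gaussian law on $\R^n$. Densities of columns and integrals over columns are taken with respect to $G$ and its powers. Relative entropy $D$ and mutual information $I$ use natural logarithms. For $\gamma\ge2$, put
\[
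d=n-1,\qquad \cI=\{(k,j):1\le k<j\le p,\ j-k\ge\tau\},
\]
\[
\Gamma=\frac{\gamma^2}2,\qquad h_*=-\frac12\log\Big(1-\frac{1-\eta}{\Gamma}\Big).
\]
Under Hyp 2 we have $h_*=R(\gamma)\log2$.

\begin{defn}
A kernel of strength $\gamma$ is a sequence of symmetric functions $\Lambda:\R^n\times\R^n\to[0,\infty)$ such that, uniformly in $x$ and $y$,
\[
\int\Lambda(x,y)\,G(dy)\le1,\qquad
\Lambda(x,y)\le p^{\Gamma+o(1)}\one\{|\rho(x,y)|\ge(\gamma-o(1))t_n\}.
\]
\end{defn}

We fix such a kernel. It will be either a truncated likelihood ratio or the normalized indicator of an exceedance. We often use that $\sup\Lambda\le p^{O(1)}=e^{o(n)}$.

\subsection{An auxiliary two-party problem}

Let $m=p^{1-o(1)}$ and $U=\lfloor m/\log m\rfloor$. Alice holds $X=(X_1,\dots,X_m)$ and Bob holds $Y=(Y_1,\dots,Y_m)$. These columns are independent with law $G$, and each party also has independent private randomness. They write a transcript $\Pi$ of $N\le p^3$ bits, in a fixed order of speakers. Each bit is a function of the earlier bits and of the speaker's data.

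Fixing the first $r$ bits $\Pi_r$ imposes one constraint on Alice's data and one on Bob's. Hence \emph{the data of the two parties are independent given $\Pi_r$}.

\begin{prop}\label{twoparty}
Uniformly over all such protocols and all $\chi\in\{0,1\}$ determined by $\Pi$,
\[
\frac1{m^2}\sum_{i,j}\E\big[\chi\,\Lambda(X_i,Y_j)\big]\le\E\chi+\frac{I(X;\Pi)+I(Y;\Pi)}{mnh_*}+o(1).
\]
\end{prop}

The proof rests on the next lemma. It says that a correlated pair goes unnoticed as long as the information revealed about its two columns is below $h_*n$.

\begin{lem}\label{domination}
Fix $h<h_*$. Let $x,Y_1,\dots,Y_m$ be independent with law $G$. Let $\Xi$ be a random variable given which $x$ and $Y$ are independent and have densities, and $Y$ is exchangeable. Let $u$ be uniform on $\{0,\dots,U-1\}$ and independent of everything else. Let $f$ be the density of $x$ given $\Xi$. Let $g$ be the density of $Y_1$ given $\Xi$, $u$ and the last $u$ columns of $Y$. Then
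\[
\E\big[\Lambda(x,Y_1)\,\one_E\,\one\{f(x)\le e^\alpha,\ g(Y_1)\le e^\beta\}\big]\le\fP(E)+o(1),
\]
uniformly over $\Xi$, over $E\in\sigma(\Xi,x)$ and over $\alpha,\beta\ge0$ with $\alpha+\beta\le hn$.
\end{lem}

\begin{proof}[Proof of Proposition~\ref{twoparty}]
Put $J=I(X;\Pi)+I(Y;\Pi)$. The left side is at most one, so we may assume $J\le mnh_*$.

\medskip\noindent\emph{Step 1: the information about one column.}
Let each party first permute its columns uniformly at random, in private. This does not change $\E\chi$ and does not increase $J$. It makes $X$ and $Y$ exchangeable given $\Pi_r$. The left side of the proposition becomes $\fP^\Lambda(\chi=1)$, where $\fP^\Lambda=\Lambda(X_1,Y_1)\fP$.

Let $v$ and $u$ be independent and uniform on $\{0,\dots,U-1\}$. Let $V$ consist of $v$ and the last $v$ columns of $X$. Let $f_r$ be the density of $X_1$ given $(\Pi_r,V)$. Let $g_r$ be the density of $Y_1$ given $\Pi_r$, $u$ and the last $u$ columns of $Y$. Put
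\[
A_r=\log f_r(X_1),\qquad B_r=\log g_r(Y_1),
\]
so that $A_0=B_0=0$. By independence and exchangeability of the columns,
\[
\E A_N=I(X_1;\Pi\mid V)\le I(X;\Pi)/(m-U).
\]
Also $\E e^{A_r-A_N}\le\E\int f_r=1$, so $\E\max_r(A_r-A_N)\le\log(N+1)$ by Jensen's inequality. The same holds for $B$. Therefore
\begin{equation}\label{budget}
\E\max_rA_r+\E\max_rB_r\le J/m+o(n).
\end{equation}

Fix $h\in(0,h_*)$ and an integer $\nu$ with $(1+4/\nu)h<h_*$. Put $\Delta=hn/\nu$. By Bayes' formula, $A_{r+1}-A_r>\Delta$ is possible only if the bit just written had probability less than $e^{-\Delta}$ given $(\Pi_r,V)$. The same applies to $B$. So, outside a set of $\fP^\Lambda$-measure at most $4Ne^{-\Delta}\sup\Lambda=o(1)$, all increments of $A$ and $B$ are at most $\Delta$.

For $1\le i\le\nu$, define
\[
T_i=\inf\{r:A_r\ge i\Delta\},\qquad T_i'=\inf\{r:B_r\ge i\Delta\}.
\]
Let $\mathcal C$ be the event that at least $\nu$ of these $2\nu$ times are finite.

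\medskip\noindent\emph{Step 2: outside $\mathcal C$.}
For $0\le i<\nu$, let $E_i$ be the event that $\chi=1$ and exactly $i$ of $T_1,\dots,T_\nu$ are finite. On $E_i\setminus\mathcal C$ we have $A_N<(i+1)\Delta$ and $B_N<(\nu-i)\Delta$. Lemma~\ref{domination}, with $x=X_1$ and $\Xi=(\Pi,V)$, gives $\fP^\Lambda(E_i\setminus\mathcal C)\le\fP(E_i)+o(1)$. Summing over $i$,
\begin{equation}\label{cheap}
\fP^\Lambda(\{\chi=1\}\setminus\mathcal C)\le\E\chi+o(1).
\end{equation}

\medskip\noindent\emph{Step 3: the measure of $\mathcal C$.}
For $1\le i\le\nu$, let
\[
\mathcal A_i=\{T_i<\infty,\ A_{T_i}\le(i+1)\Delta,\ B_{T_i}\le(\nu-i+2)\Delta\},
\]
and define $\mathcal A_i'$ by exchanging the parties. We claim that
\begin{equation}\label{level}
\fP^\Lambda(\mathcal A_i)\le\fP(T_i<\infty)+o(1).
\end{equation}
Take $\Xi=(V,T_i,\Pi_{T_i\wedge N})$. The event $\{T_i=r\}$ depends only on $\Pi_r$, $V$ and $X_1$. So on this event, given $\Xi$, the variable $Y$ is independent of $X_1$ and has the same law as given $\Pi_r$. The density of $X_1$ given $\Xi$ is at most $f_r/\pi_r$, where $\pi_r=\fP(T_i=r\mid\Pi_r,V)$. The event $\{T_i<\infty,\ \pi_{T_i}<e^{-\Delta}\}$ has probability at most $Ne^{-\Delta}$, so its $\fP^\Lambda$-measure is $o(1)$. Now \eqref{level} follows from Lemma~\ref{domination} with $\alpha=(i+2)\Delta$ and $\beta=(\nu-i+2)\Delta$, whose sum is $(1+4/\nu)hn$. The analogous bound holds for $\mathcal A_i'$.

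Suppose that $\mathcal C$ occurs and that all increments are at most $\Delta$. List the finite times in increasing order, with lower levels first in case of ties. If $T_i$ is among the first $\nu$, then so are $T_1,\dots,T_i$. At most $\nu-i$ of the $T_j'$ are then smaller than $T_i$. Thus $B_{T_i-1}<(\nu-i+1)\Delta$ and $A_{T_i-1}<i\Delta$, and $\mathcal A_i$ occurs. The same holds for $T_i'$. Hence at least $\nu$ of the events $\mathcal A_i,\mathcal A_i'$ occur. By \eqref{level},
\[
\fP^\Lambda(\mathcal C)\le\frac1\nu\sum_{i=1}^\nu\big[\fP(T_i<\infty)+\fP(T_i'<\infty)\big]+o(1)
\le\frac{\E\max_rA_r+\E\max_rB_r}{\nu\Delta}+o(1).
\]
By \eqref{budget}, this is at most $J/(mnh)+o(1)$. Add \eqref{cheap} and let $h\uparrow h_*$.
\end{proof}

\subsection{From two parties to several passes}

\begin{prop}\label{stream}
Uniformly over all $\ell,s$ and all $(\ell,s)$-algorithms with output $\chi\in\{0,1\}$,
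\[
\frac1{|\cI|}\sum_{(k,j)\in\cI}\E\big[\chi\,\Lambda(X^k,X^j)\big]\le\E\chi+\frac{2\ell s\log2}{nph_*}+o(1).
\]
\end{prop}

\begin{proof}
We may fix the seed. We may also assume $\ell s=O(np)$, since otherwise the bound is trivial. Fix an integer $q\ge2$. Cut $\X$ into consecutive packets $\X_1,\dots,\X_q$, each with $m=\lfloor p/q\rfloor$ or $m+1$ columns. Let $S_a$ be the list of the $\ell$ states in which the algorithm enters packet $a$.

For $a<b$, give the packets $a,\dots,b-1$ to Alice and the others to Bob. They can run the algorithm by writing the entries of $S_a$ and $S_b$ in turn, and finally $\chi$. Let $X$ and $Y$ be the first $m$ columns of $\X_a$ and $\X_b$, and regard the other columns as private randomness. Proposition~\ref{twoparty} applies, with information at most
\[
J_{ab}=I(\X_a;S_a,S_b)+I(\X_b;S_a,S_b)+2\log2 .
\]

For any $a\ne b$, let $\X_{[b,a)}$ denote the packets $b,b+1,\dots,a-1$, in cyclic order. The list $S_a$ is a function of $S_b$ and $\X_{[b,a)}$. Since the packets are independent,
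\[
I(\X_a;S_a,S_b)\le I(\X_a;S_b\mid\X_{[b,a)}).
\]
For fixed $b$, the chain rule bounds the sum of the right sides over $a\ne b$ by the entropy of $S_b$, which is at most $\ell s\log2$. Hence
\[
\sum_{a<b}J_{ab}\le(q\ell s+q^2)\log2 .
\]
Sum Proposition~\ref{twoparty} over $a<b$. The pairs of columns so covered contribute at most
\[
\frac{p^2}2\,\E\chi+\frac{p\,\ell s\log2}{nh_*}+o(p^2).
\]
There are at most $(1/q+o(1))p^2/2$ other pairs, and each contributes at most one. Divide by $|\cI|\sim p^2/2$ and let $q\to\infty$.
\end{proof}

\subsection{Chen--Stein method: proof of Theorem~\ref{main}(i) and (iii)}

Assume Hyp 1, fix $y\in\R$ and put
\[
a_n(y)=\sqrt{\frac{4\log p-\log\log p+y}n},\qquad
\omega_n=\fP(|\rho_{12}|>a_n(y)),\qquad
W=\sum_{(k,j)\in\cI}\one\{|\rho_{kj}|>a_n(y)\}.
\]
The density of $\rho_{12}$ is $c_n(1-r^2)^{(n-4)/2}$ with $c_n\sim\sqrt{n/2\pi}$. This gives the classical estimate
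\[
\lambda_n:=\E W=|\cI|\,\omega_n\longrightarrow\lambda(y)=e^{-y/2}/\sqrt{8\pi}.
\]
By rotation invariance, the law of $\rho(x,X^j)$ does not depend on the nonconstant vector $x$. So the $\rho_{kj}$ are pairwise independent, and $\Lambda=\omega_n^{-1}\one\{|\rho|>a_n(y)\}$ is a kernel of strength $2$ and total mass one. Write $\Lambda_{kj}=\Lambda(X^k,X^j)$.

\medskip\noindent\emph{Proof of (i).}
Let $\chi=\one\{\hat L>a_n(y-1)\}$. Since the algorithm computes the coherence, $\fP(\chi=0,W\ge1)\to0$, and a union bound gives $\E\chi\le\lambda(y-2)+o(1)$. By pairwise independence $\E W^2$ is bounded, so $\E[(1-\chi)W]\to0$ by the Cauchy--Schwarz inequality. The left side of Proposition~\ref{stream} equals $\E[\chi W]/\lambda_n$, and thus tends to one. Hence
\[
1\le\lambda(y-2)+\liminf\frac{2\ell s\log2}{nph_*}.
\]
Let $y\to\infty$. Under Hyp 2, $h_*=\frac12\log2$, and (i) follows.\hfill$\square$

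\medskip\noindent\emph{Proof of (iii).}
Fix the seed and let $\chi=\one_E$. The Chen--Stein equation
\[
\lambda_n\varphi(w+1)-w\varphi(w)=\one\{w=0\}-e^{-\lambda_n},\qquad w=0,1,2,\dots,
\]
has a solution with $0\le\varphi\le1$, see \cite{AGG}. It gives
\begin{equation}\label{stein}
\E\big[\chi(\one\{W=0\}-e^{-\lambda_n})\big]
=\omega_n\sum_{(k,j)\in\cI}\E\big[\chi\big(\varphi(W+1)-\Lambda_{kj}\varphi(W)\big)\big].
\end{equation}
Use the $q$ packets of the previous proof. Let $W_{ab}$ count the exceedances in $W$ which involve no column of $\X_a$ or $\X_b$. Let $k$ and $j$ lie in these two packets. Then $W=W_{ab}$ except with probability $O(1/q)$. By pairwise independence, under $\Lambda_{kj}\fP$ we have $W=W_{ab}+1$ except with probability $O(1/q)$. So \eqref{stein} equals
\[
\omega_n\sum_{a<b}\E\Big[\varphi(W_{ab}+1)\sum_{k,j}\chi\,(1-\Lambda_{kj})\Big]+O(1/q)+o(1),
\]
where $k$ and $j$ run over the first $m$ columns of $\X_a$ and $\X_b$.

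Condition on all the other packets. This fixes $W_{ab}$, and the algorithm becomes a protocol of $2\ell s+1=o(mn)$ bits between the holders of $\X_a$ and $\X_b$. Apply Proposition~\ref{twoparty} to $\chi$ and to $1-\chi$. As $\Lambda$ has mass one, the conditional expectation of the inner sum is $o(m^2)$, uniformly. Thus \eqref{stein} is $O(1/q)+o(1)$ for every $q$. Since $e^{-\lambda_n}\to F(y)$, (iii) follows.\hfill$\square$

\subsection{Proof of Theorem~\ref{main}(ii)}

The assumption forces $\ell\ge2$. By decreasing $\ell$ or $s$, we may keep both assumptions and have $\ell s=O(np)$. Run the algorithm of Section~\ref{numerical} with $\gamma=2$ and
\[
q=2(\ell-\lfloor\delta\ell\rfloor)-3\ge(1-4\delta)(2\ell-3).
\]
If $\delta$ is small and $R'$ is close to $\frac12$, then \eqref{memory} is at most $s$. The $q$ phases and the last check take $\ell-\lfloor\delta\ell\rfloor$ passes. By \eqref{pauses}, with probability tending to one the number of pauses is an integer smaller than $\delta\ell$, and the algorithm ends in time. By Hyp 4 and Lemma~\ref{screen}(b), the pair which attains $L_{n,\tau}$ is flagged with probability tending to one. On these events $|\hat L-L_{n,\tau}|\le n^{-2}$.\hfill$\square$

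\subsection{Proof of Theorem~\ref{power}}

Let $r=\gamma t_n$ and let $\Lambda_0(X^k,X^j)=d\fP_{kj}/d\fP_0$. Under $\fP_{kj}$, the variable $\log\Lambda_0$ has mean $-\frac n2\log(1-r^2)\sim\Gamma\log p$ and variance $nr^2=\gamma^2\log p$. Also $\rho_{kj}=r+O_{\fP}(n^{-1/2})$. Removing a symmetric set of $\fP_{kj}$-probability $o(1)$ therefore turns $\Lambda_0$ into a kernel of strength $\gamma$. Proposition~\ref{stream} bounds the average of $\fP_{kj}(\text{reject})-\fP_0(\text{reject})$ over $\cI$ by $c+o(1)$. This proves the first assertion.

For the second we may assume $c>0$. Let $q$ be the least odd integer above $R'np/((1-2\delta)s)$. Then $q\to\infty$ and \eqref{memory} is at most $s$. Start the algorithm at a uniformly random packet, and run only $\min(q,\lfloor2(1-\delta)\ell\rfloor)$ phases. By \eqref{pauses}, under $\fP_{kj}$ this takes at most $(1-\delta+o(1))\ell$ passes with probability tending to one. Reject if $\hat L>(1+\gamma/2)t_n$.

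Since $1+\gamma/2>2$, a union bound gives $\fP_0(\text{reject})\to0$. Under $\fP_{kj}$, the phase which compares $k$ and $j$ is run with probability
\[
\min\big(1,\ (1-\delta)(1-2\delta)\,c\,R(\gamma)/R'\big)+o(1),
\]
independently of the data. When it is run, the test rejects with probability tending to one, by Lemma~\ref{screen}(b) and because $1+\gamma/2<\gamma$. Let $\delta\downarrow0$ and $R'\downarrow R(\gamma)$.\hfill$\square$

\section{Proofs of technical results}\label{tech}

\subsection{Two inequalities for a single pair of columns}

Let $\sigma$ be the uniform law on the sphere of radius $\sqrt d$ in $\R^d$.

\begin{lem}\label{variance}
Let $(\xi,\zeta)$ have a density of the form $e^{t\langle x,y\rangle}f(x)g(y)$ with respect to $\sigma\otimes\sigma$, with relative entropy $D<\infty$. Then
\[
\Var\langle\xi,\zeta\rangle\ge d\exp(-2D/d-4|t|)-1 .
\]
\end{lem}

\begin{proof}
First let $t=0$. Then $\xi$ and $\zeta$ are independent. Write $a,b$ for their means, $A,B$ for their covariance matrices and $D_1,D_2$ for their relative entropies. We have $D=D_1+D_2$ and
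\[
\Var\langle\xi,\zeta\rangle=\tr(AB)+\langle a,Ba\rangle+\langle b,Ab\rangle .
\]
Let $T\ge0$ be independent of $\xi$, with $d\,T^2$ of law $\chi^2_d$. By the Gaussian Poincar\'e inequality, $v:=\Var T\le1/d$. The vector $T\xi$ has second moment $d$ and relative entropy $D_1$ with respect to $N(0,I_d)$. Its differential entropy is therefore $\frac d2\log(2\pi e)-D_1$. Its covariance matrix is $A'=A+v\,aa^{\mathsf T}$. Since Gaussian laws maximize entropy for a given covariance, $\det A'\ge e^{-2D_1}$. Define $B'$ in the same way. The inequality of arithmetic and geometric means gives
\[
de^{-2D/d}\le\tr(A'B')=\tr(AB)+v\langle a,Ba\rangle+v\langle b,Ab\rangle+v^2\langle a,b\rangle^2\le\Var\langle\xi,\zeta\rangle+1 .
\]

In general we may assume $t>0$, replacing $\zeta$ by $-\zeta$ if necessary. Let $Z=\sqrt t(\xi+\zeta)+Z_0$, where $Z_0$ is an independent standard Gaussian vector. As $|x+y|^2=2d+2\langle x,y\rangle$ on the spheres, the density of $(\xi,\zeta)$ given $Z$ is proportional to
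\[
f(x)e^{\sqrt t\langle Z,x\rangle}\,g(y)e^{\sqrt t\langle Z,y\rangle}.
\]
This is a product. Its relative entropy has mean
\[
D+I(\xi,\zeta;Z)\le D+\tfrac t2\,\E|\xi+\zeta|^2\le D+2td .
\]
Apply the case $t=0$ given $Z$. The conclusion follows from $\Var\langle\xi,\zeta\rangle\ge\E\Var(\langle\xi,\zeta\rangle\mid Z)$ and Jensen's inequality.
\end{proof}

\begin{lem}\label{rectangles}
Fix $h>0$ and $b>\Gamma(1-e^{-2h})$. Let
\[
H(x,y)=\int f_z(x)g_z(y)\,\mu(dz),
\]
where $\mu$ is a probability measure, $f_z,g_z\ge0$ and $f_z(x)g_z(y)\le e^{hn}$. Suppose that $H\le1$ almost everywhere and $\iint H\le p^{-b}$. Then $\iint\Lambda H=o(1)$, uniformly in $H$.
\end{lem}

\begin{proof}
Choose $h'>h$ and $\vartheta\in(0,1)$ such that $\kappa=1-e^{-2h'}$ satisfies $\Gamma\kappa/\vartheta<b$. Let $m_z=\int f_z\int g_z$. The values of $z$ with $m_z<e^{-(h'-h)n}$ contribute at most $e^{-(h'-h)n}\sup\Lambda=o(1)$, and we remove them from $H$. For the others, $f_zg_z/m_z$ is a product probability density bounded by $e^{h'n}$.

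Let $S=d\,\rho(x,y)$, and let $\psi_z(t)$ be the logarithm of the mean of $e^{tS}$ under this density. The map $x\mapsto\sqrt d\,e(x)$ sends $G$ to $\sigma$, once the centred vectors are identified with $\R^d$. As $|S|\le d$, the image of the law tilted by $e^{tS}$ has density at most $e^{h'n+2|t|d}$. By Lemma~\ref{variance}, uniformly for $|t|\le\gamma t_n/\vartheta$,
\[
\psi_z''(t)\ge(1-\kappa-o(1))\,n .
\]
Take $t=\pm\gamma t_n$, so that $nt^2/2=\Gamma\log p$. Since $\psi_z(0)=0$, strong convexity gives
\[
\psi_z(t)\le\vartheta\,\psi_z(t/\vartheta)-(1-\kappa-o(1))\frac{1-\vartheta}\vartheta\,\Gamma\log p .
\]
Exponentiate, and integrate against $m_z\mu(dz)$, whose mass is at most $p^{-b}$. By H\"older's inequality,
\[
\iint He^{tS}\le p^{-b(1-\vartheta)}\Big(\iint He^{tS/\vartheta}\Big)^{\vartheta}p^{-(1-\kappa)(1-\vartheta)\Gamma/\vartheta+o(1)} .
\]
We have $H\le1$ and $\int e^{\langle w,x\rangle}\sigma(dx)\le e^{|w|^2/2}$ for all $w$, so the middle factor is at most $p^{\Gamma/\vartheta}$. Hence
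\[
\iint He^{tS}\le p^{\Gamma-(1-\vartheta)(b-\Gamma\kappa/\vartheta)+o(1)} .
\]
On the support of $\Lambda$ we have $\gamma t_n|S|\ge(2\Gamma-o(1))\log p$. Therefore $\Lambda\le p^{-\Gamma+o(1)}(e^{\gamma t_nS}+e^{-\gamma t_nS})$, and the lemma follows.
\end{proof}

\subsection{Proof of Lemma~\ref{domination}}

Let $\mathcal F$ be generated by $\Xi$, $u$ and the last $u$ columns of $Y$. Given $\mathcal F$, the column $x$ has density $f$ and is independent of $Y$. The left side of the lemma is thus $\E[\one_EZ_1]$, where
\[
Z_1=\one\{f(x)\le e^\alpha\}\int\Lambda(x,y)\,g(y)\,\one\{g(y)\le e^\beta\}\,G(dy).
\]
It is enough to prove that, for every $\delta>0$,
\begin{equation}\label{goal}
\E\big[Z_1\one\{Z_1\ge1+\delta\}\big]\to0 .
\end{equation}
The idea is to correlate $x$ with $a$ columns instead of one. We show that the resulting likelihood ratio is at least about $Z_1^a$, although its mean is at most one.

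Choose $\eps\in(0,1)$ with $(1-\eps)^2(1+\delta)\ge1+\delta/2$. Since $h<h_*$, we can choose $h'>h$ and $b$ with
\[
\Gamma(1-e^{-2h'})<b<1-\eta .
\]
For a fixed integer $a\ge1$, let $g^{(a)}$ be the density of $(Y_1,\dots,Y_a)$ given $\mathcal F$. For $\by=(y_1,\dots,y_a)$, let $\mathcal B(\by)$ be the set of $y$ for which
\begin{equation}\label{factor}
(1-\eps)\,g^{(a)}(\by)g(y)\le g^{(a+1)}(\by,y)\le2\,g^{(a)}(\by)g(y)
\end{equation}
fails. Call $\by$ \emph{stable} if $\int_{\mathcal B(\by)}g\le p^{-b}$.

Define \emph{good} tuples recursively. A single $y$ is good if $g(y)\le e^\beta$. The tuple $(\by,y)$ is good if $\by$ and $y$ are good and $y\notin\mathcal B(\by)$. A good $a$-tuple satisfies
\[
g^{(a)}(\by)\le C_a:=(2e^\beta)^a .
\]
Put
\[
w_a(x,\by)=\one\{f(x)\le e^\alpha,\ \by\text{ good}\}\prod_{i\le a}\Lambda(x,y_i),
\qquad Z_a=Z_a(x)=\int w_a(x,\by)\,g^{(a)}(\by)\,G^{\otimes a}(d\by).
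\]
For $a=1$ this agrees with the previous definition. We have
\begin{equation}\label{meanone}
\E Z_a\le\E\prod_{i\le a}\Lambda(x,Y_i)\le1 .
\end{equation}
Let $Z_a'$ be the part of the integral $Z_a$ coming from unstable tuples, and let
\[
Z_a''=\int_{\by\text{ stable}}w_a(x,\by)\,g^{(a)}(\by)\int_{\mathcal B(\by)}\Lambda(x,y)\,g(y)\,\one\{g(y)\le e^\beta\}\,G(dy)\,G^{\otimes a}(d\by).
\]
Keep only the stable $\by$ in the integral $Z_{a+1}$, and use \eqref{factor}. This gives
\begin{equation}\label{recursion}
Z_{a+1}\ge(1-\eps)\big(Z_1Z_a-Z_1Z_a'-Z_a''\big).
\end{equation}
We now bound the two error terms.

\medskip\noindent\emph{Step 1: $\E Z_a'\to0$.}
In this step $u$ is a deterministic index, which we display in $\mathcal F_u$, $g_u$ and $g_u^{(a)}$. Let $\bY=(Y_1,\dots,Y_a)$ and
\[
w=\int\prod_{i\le a}\Lambda(x,Y_i)\,f(x)\,G(dx).
\]
This is a function of $(\Xi,\bY)$, with $\E w\le1$ and $w\le p^{O(1)}$. Let $\mathcal U_u$ be the event that $\bY$ is good and unstable for the index $u$. Then
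\[
\E Z_a'\le\frac1U\sum_{u<U}\E[w\one_{\mathcal U_u}].\]

Put $\xi_u=g_u^{(a)}(\bY)$. This variable is almost surely positive, and $\E[1/\xi_u]\le1$. By exchangeability, given $\mathcal F_u$ and $\bY$, the next revealed column $Y_{m-u}$ has density $\phi=g_u^{(a+1)}(\bY,\cdot)/\xi_u$. Bayes' formula gives
\[
\xi_{u+1}=\xi_u\,\phi(Y_{m-u})/g_u(Y_{m-u}).
\]
Consider the integrable variables
\[
\Phi_u=\log(1+C_a/\xi_u)\ge0,
\]
and put $\lambda=C_a/(C_a+\xi_u)$ and $\bar\phi=\lambda g_u+(1-\lambda)\phi$. Since relative entropy dominates the squared Hellinger distance,
\[
\E[\Phi_u-\Phi_{u+1}\mid\mathcal F_u,\bY]=D(\phi\,\|\,\bar\phi)\ge\int\big(\phi^{1/2}-\bar\phi^{1/2}\big)^2
\ge\frac{\lambda^2}4\int\frac{(g_u-\phi)^2}{\max(g_u,\phi)} .
\]
On $\mathcal U_u$ we have $\xi_u\le C_a$, so $\lambda\ge\frac12$. On $\mathcal B(\bY)$ either $\phi<(1-\eps)g_u$ or $\phi>2g_u$, and in both cases the last integrand is at least $\eps^2g_u/2$. The conditional expectation is therefore at least $\eps^2p^{-b}\one_{\mathcal U_u}/32$.

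Multiply by $w$, take expectations and sum over $u<U$. Using Jensen's inequality for the sub-probability $w\fP$, we get
\[
\frac{\eps^2p^{-b}}{32}\sum_{u<U}\E[w\one_{\mathcal U_u}]\le\E[w\Phi_0]\le\log\big(1+C_a\E[w/\xi_0]\big)=O(n).
\]
Hence $\E Z_a'=O(np^b/U)$. This tends to zero because $U=p^{1-o(1)}$ and $b<1-\eta$.

\medskip\noindent\emph{Step 2: $\E[\one\{Z_a\ge1\}Z_a''/Z_a]\to0$.}
We apply Lemma~\ref{rectangles}. Let $z$ consist of the variables generating $\mathcal F$, together with a tuple $\by$ drawn from the density $g^{(a)}$. Let $\mu$ be its law, and put
\[
f_z(x)=f(x)\,\frac{w_a(x,\by)}{Z_a(x)}\,\one\{Z_a(x)\ge1\},\qquad
g_z(y)=g(y)\,\one\{g(y)\le e^\beta,\ y\in\mathcal B(\by),\ \by\text{ stable}\}.
\]
For large $n$ we have $f_zg_z\le e^{\alpha+\beta}(\sup\Lambda)^a\le e^{h'n}$.

By the definition of $Z_a$, the average of $f_z(x)$ over $\by$ is at most $f(x)$. Therefore $H(x,y)\le\E[f(x)g(y)]$ for fixed $x,y$. The right side is the joint density of the two columns $x$ and $Y_1$, so it equals one almost everywhere. Since $\int g_z\le p^{-b}$ for every $z$, the same observation gives $\iint H\le p^{-b}$.

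Finally, $\iint\Lambda H$ is exactly the expectation to be bounded. It tends to zero by Lemma~\ref{rectangles}.

\medskip\noindent\emph{Step 3: conclusion.}
Let $\widetilde\fP=Z_1\fP$ and $\Omega_a=\{Z_a\ge Z_1\ge1+\delta\}$. By Steps 1 and 2,
\[
\int_{\Omega_a}\Big(\frac{Z_a'}{Z_a}+\frac{Z_a''}{Z_1Z_a}\Big)\,d\widetilde\fP
\le\E Z_a'+\E\big[\one\{Z_a\ge1\}Z_a''/Z_a\big]\longrightarrow0 .
\]
So on $\Omega_a$, outside a set of $\widetilde\fP$-measure $o(1)$, inequality \eqref{recursion} gives
\[
Z_{a+1}\ge(1-\eps)^2Z_1Z_a\ge(1+\delta/2)Z_a .
\]
Fix $M$. By induction, $Z_M\ge(1+\delta/2)^{M-1}Z_1$ on $\{Z_1\ge1+\delta\}$, outside a set of $\widetilde\fP$-measure $o(1)$. With \eqref{meanone}, this yields
\[
\widetilde\fP(Z_1\ge1+\delta)\le(1+\delta/2)^{1-M}+o(1).
\]
Letting $M\to\infty$ proves \eqref{goal}. None of the bounds depends on $\Xi$, $\alpha$ or $\beta$.\hfill$\square$

\subsection{Proof of Lemma~\ref{screen}}

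Choose $\kappa$ and $\theta$ with
\[
2/\gamma^2<\kappa<1-2^{-2R'},\qquad \sqrt2<\theta<\gamma\sqrt\kappa .
\]
On the sphere of centred unit vectors, a cap $\{e:\langle z,e\rangle\ge\sqrt\kappa\}$ has measure $(1-\kappa)^{n/2+o(n)}$. The caps around $\lfloor2^{R'n}\rfloor$ independent uniform points therefore leave uncovered a set of expected measure $o(1)$. Fix a family of points leaving measure $o(1)$ uncovered, and let $Q(e)$ be the point closest to $e$.

\medskip\noindent\emph{Proof of (a).}
If $r_{kj}=0$, then $e(X^j)$ is uniform and independent of $X^k$. The pair is flagged with probability at most $2\exp(-d\theta^2t_n^2/2)$. Such pairs give at most $p^{2-\theta^2/2+o(1)}$ flags on average, and $2-\theta^2/2<1$. Under $\fP_{kj}$ there are only two other ordered pairs.

Under Hyp 4 there are at most $2p(K+1)$ others. With probability tending to one, all centred columns have norm $(1+o(1))\sqrt n$, because $\log p=o(n)$. The centred column $j$ equals $r_{kj}$ times the centred column $k$, plus an independent Gaussian vector $\xi$ with covariance at most $I_n$. On the preceding event, a flag requires
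\[
|\langle Q(e(X^k)),\xi\rangle|\ge\big(\sqrt2-\tfrac35-o(1)\big)\sqrt{\log p}.
\]
This has probability at most $p^{-0.33}$ for large $n$. These pairs thus give $O(p^{0.92})$ flags on average on that event. Markov's inequality proves (a).

\medskip\noindent\emph{Proof of (b).}
For every $\Sigma$, the law of the centred columns is invariant under simultaneous orthogonal transformations of the space of centred vectors. Given the sample correlation matrix, $e=e(X^k)$ is therefore uniform, and
\[
e(X^j)=\rho_{kj}\,e+\sqrt{1-\rho_{kj}^2}\;e',
\]
where $e'$ is uniform among the centred unit vectors orthogonal to $e$. Hence
\[
|\langle Q(e),e(X^j)\rangle|\ge|\rho_{kj}|\,\langle Q(e),e\rangle-O_{\fP}(n^{-1/2})\ge\big(\gamma\sqrt\kappa-o_{\fP}(1)\big)t_n .
\]
So $(k,j)$ is flagged with probability tending to one. The same argument applies to $(j,k)$.\hfill$\square$

\end{document}
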